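# Exact Convergence Rates for SGD with Step Sizes Estimated by $p$-EMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köhne, Kreis, Schiela and Herzog proposed a step size for Stochastic Gradient Descent (SGD) built from the variance and the second moment of the search direction. In practice both moments are estimated by $p$-EMA, an exponential average with weights $k^{-p}$. Köhne and Schiela analyzed these estimators along SGD with a constant step size, and argued heuristically that the method converges once the estimates are fed back. We prove this for smooth, strongly convex losses with bounded noise, and we determine the rate. In the interpolating setting, convergence is linear. Otherwise the step sizes are almost surely asymptotic to an explicit multiple of $k^{-p/4}$, or of $k^{-p/3}$ if all sampled losses agree at the minimizer. A central limit theorem shows that the error in the objective has the same order. The estimated step sizes therefore lose the rate $1/k$ of the ideal ones. We also show that the same step size formula, with a different variance estimator, recovers this rate without knowledge of the strong convexity constant.

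*Keywords:* exponential moving averages, stochastic gradient descent, adaptive step sizes, stochastic approximation.

## 1. Introduction

Consider the minimization of a mean $F(x)=\mathbb E f_\xi(x)$ of $L$-smooth functions by SGD,
$$x_{k+1}=x_k-\alpha_k\nabla f_k(x_k),\tag{1.1}$$
where $f_k=f_{\xi_k}$ and the samples $\xi_k$ are iid. Good step sizes stay large while the search directions are reliable and decrease once noise dominates. Köhne, Kreis, Schiela and Herzog (2023) identified
$$\alpha_k=\frac1L\left(1-\frac{\mathbb E_\xi\|\nabla f_\xi(x_k)-\nabla F(x_k)\|^2}{\mathbb E_\xi\|\nabla f_\xi(x_k)\|^2}\right)\tag{1.2}$$
as a rule which does this and yields rates of optimal order. The formula also appears in Schaul, Zhang and LeCun (2013), where it is derived from a quadratic model.

The expectations in (1.2) are not available. They are replaced by averages of the scalar observations
$$\widetilde g_k=\|\nabla f_k(x_k)\|^2,\qquad \widetilde\sigma_k=\frac{f_{k+1}(x_{k+1})-f_k(x_{k+1})}{\alpha_k}.\tag{1.3}$$
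The averaging technique is $p$-EMA. For $w_k=k^{-p}$ it reads
$$\widehat g_k=(1-w_k)\widehat g_{k-1}+w_k\widetilde g_k,\qquad \widehat\sigma_k=(1-w_k)\widehat\sigma_{k-1}+w_k\widetilde\sigma_k.\tag{1.4}$$
Since $\widetilde\sigma_k$ involves $\alpha_k$, these averages can first be used in step $k+1$. They suggest the step size
$$a_{k+1}=\frac1L\left(1-\frac{\widehat\sigma_k}{\widehat g_k}\right).\tag{1.5}$$

Köhne and Schiela (2025) proved a strong law of large numbers for $p$-EMA and applied it to the *open loop*, in which SGD runs with a constant step size $\alpha$ and the suggestions are only recorded. If the gradient noise does not vanish at the minimizer and SGD is sufficiently mixing, the suggestions converge to a limit of at most $\alpha/2$. From this they inferred heuristically that in the *closed loop*, where $\alpha_k=a_k$, the step sizes tend to zero and allow SGD to converge. They left the closed loop to further research. To our knowledge, neither its convergence nor its rate has been established.

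We establish both. The method converges almost surely, and it does so linearly if the gradient noise vanishes at the minimizer $x^*$. In the remaining case one generically has
$$\alpha_k\sim\left(\frac{\operatorname{Var}f_\xi(x^*)}{\kappa L^2\,\big(\mathbb E\|\nabla f_\xi(x^*)\|^2\big)^2}\right)^{1/4}k^{-p/4}\qquad\text{almost surely},$$
with an explicit $\kappa\in[\frac12,1)$. The error $F(x_k)-F(x^*)$ is of order $k^{-p/4}$ as well.

The reason cannot be seen in the open loop. The observation $\widetilde\sigma_k$ carries noise of size $1/\alpha_k$, which telescopes if the step size is constant. In the closed loop, the denominator $\alpha_k$ has already reacted to the sample $\xi_k$ in the numerator. This correlation pushes the step size upwards, and the push grows as the step size shrinks.

Related effects are known for other rules. Vaswani, Dubois-Taine and Babanezhad (2022) show that step sizes which depend on the current sample can prevent convergence to the minimizer. Pesme, Dieuleveut and Flammarion (2020) show that noise defeats Pflug's stationarity test. Collins-Woodfin et al. (2024) compute exact step size curves for other adaptive methods in a high-dimensional limit. None of these works treats the feedback in (1.3)–(1.5).

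Section 2 states the main theorem and derives the energy identity behind it. Sections 3 and 4 contain the proof. Section 5 shows that (1.2) does admit a computable version with rate $1/k$.

## 2. SGD with Estimated Step Sizes

### 2.1. Setting

Throughout, $p\in(0,1)$ and $(\xi,x)\mapsto f_\xi(x)$ is measurable. We assume:

1. Each $f_\xi$ belongs to $C^2(\mathbb R^d)$, and $\mu\,\mathrm{Id}\preceq\nabla^2f_\xi\preceq L\,\mathrm{Id}$ with fixed $0<\mu\le L$.
2. For some $x$, both $f_\xi(x)$ and $\nabla f_\xi(x)$ are bounded in $\xi$.

These conditions cover finite sums of smooth, strongly convex $C^2$ functions, with any fixed batch size. They are stronger than those of Köhne and Schiela (2025). As in that work, $L$ is known.

The suggestion (1.5) can be negative or too large, so the method needs a safeguard. We allow a whole class of them.

**Definition 2.1.** Fix $x_1\in\mathbb R^d$, $\alpha_1\in(0,1/L]$ and numbers $0\le\varepsilon_k=o(k^{-p/3})$. Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$. In iteration $k$, the *closed loop* evaluates (1.1) and (1.3)–(1.5), with $a_{k+1}=1/L$ if $\widehat g_k=0$. It then selects an $\mathcal F_{k+1}$-measurable $\alpha_{k+1}\in(0,1/L]$ such that
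$$\alpha_{k+1}\ge\min\{a_{k+1},1/L\},\qquad\text{with equality if }a_{k+1}>\varepsilon_k.\tag{2.1}$$
Finally, it overwrites $\widehat\sigma_k$ by $(1-L\alpha_{k+1})\widehat g_k$.

If $\alpha_{k+1}=a_{k+1}$ and $\widehat g_k>0$, the last operation changes nothing. One example of (2.1) is the projection onto $[\varepsilon_k,1/L]$, with $\varepsilon_k>0$ as small as desired. Another is to cap at $1/L$ and to keep or halve the previous step size whenever $a_{k+1}\le0$.

The rule (1.3)–(1.5) is taken from Köhne and Schiela (2025, Section 5). We have not compared it with the implementation details in Köhne et al. (2023), or our results with the full text of the thesis of Köhne (2026).

### 2.2. Main Result

We write $G(x)=\mathbb E\|\nabla f_\xi(x)\|^2$ and $V(x)=\operatorname{Var}f_\xi(x)$, and we set
$$g=G(x^*),\qquad v=V(x^*),\qquad H=\nabla^2F(x^*),\qquad \Gamma=\mathbb E\,\nabla f_\xi(x^*)\nabla f_\xi(x^*)^T.$$
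The problem is *interpolating* if $g=0$. If $g>0$, let $\Sigma\succeq0$ be the solution of $H\Sigma+\Sigma H=\Gamma$, and define
$$\kappa=1-\frac{\mathbb E\langle\nabla f_\xi(x^*),\nabla^2f_\xi(x^*)\nabla f_\xi(x^*)\rangle}{2Lg},\qquad
(r,s)=\begin{cases}(4,\,v)&\text{if }v>0,\\ (3,\,\operatorname{tr}(\Gamma\Sigma))&\text{if }v=0.\end{cases}$$
We have $\kappa\in[\frac12,1)$. We also have $s>0$, since $\operatorname{tr}(\Gamma\Sigma)=2\operatorname{tr}(\Sigma H\Sigma)$ and $\Sigma\neq0$.

**Theorem 2.2.** *In the closed loop, $x_k\to x^*$ almost surely. Moreover:*

1. *If $g=0$, then almost surely $\|x_k-x^*\|=O(q^k)$ for some random $q<1$.*
2. *If $g>0$, then almost surely $\alpha_k=a_k$ for all large $k$, and*
$$k^{p/r}\alpha_k\to t_*:=\left(\frac{s}{\kappa L^2g^2}\right)^{1/r}.$$
3. *If $g>0$, then $k^{p/(2r)}(x_k-x^*)$ converges in distribution to $Z\sim\mathcal N(0,t_*\Sigma)$. Hence $k^{p/r}(F(x_k)-F(x^*))$ converges in distribution to $\frac12Z^THZ$, which is almost surely positive and has mean $t_*g/4$.*

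**Example 2.3.** Let $\xi$ be uniform on $[-1,1]$ and $L=1$. For $f_\xi(x)=\frac12(x-\xi)^2$ we obtain $\alpha_k\sim(2/5)^{1/4}k^{-p/4}$. The functions $f_\xi(x)=\frac12x^2-\xi x$ have the same gradients, but give $\alpha_k\sim k^{-p/3}$. The quadratic test problem of Köhne and Schiela (2025) also has $v=0$.

**Remark 2.4.** The proofs of parts 1 and 2 use the update rule only for large $k$. Consider any other adapted safeguard which modifies $\alpha_k$ and $\widehat\sigma_k$ and keeps $\alpha_k\in(0,1/L]$. Then parts 1 and 2 still hold on the event that it intervenes finitely often.

### 2.3. An Energy Identity

From now on we normalize $x^*=0$ and $F(0)=0$, and we write $\nabla_k=\nabla f_k(x_k)$. For any step sizes in $(0,1/L]$,
$$\|x_{k+1}\|\le(1-\mu\alpha_k)\|x_k\|+\alpha_k\|\nabla f_k(0)\|.\tag{2.2}$$
The iterates thus stay in a deterministic ball, on which all $f_\xi$ and $\nabla f_\xi$ are uniformly bounded.

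For $k\ge2$, let $\rho_k=(1-w_k)w_{k-1}/w_k=(k^p-1)/(k-1)^p$. Then $0<\rho_k<1$ and $1-\rho_k\sim w_k$. The weights of $p$-EMA are proportional to the increasing sequence given by $\beta_1=1$ and $\beta_k=\beta_{k-1}/\rho_k$. We further define
$$m_k=\frac{L\widehat g_k}{w_k},\qquad Y_k=f_k(x_k),\qquad\Delta_k=Y_{k+1}-Y_k,\qquad\delta_k=\alpha_{k+1}-\alpha_k,$$
$$h_k=L\widetilde g_k-\int_0^1(1-t)\langle\nabla_k,\nabla^2f_k(x_k-t\alpha_k\nabla_k)\nabla_k\rangle\,dt\ \in\ \left[\tfrac L2\widetilde g_k,\,L\widetilde g_k\right].$$
The *energy* is $E_k=\frac12m_{k-1}\alpha_k^2+Y_k$. Adding $Y_k$ absorbs the telescoping noise, in the spirit of the perturbed test functions of Kushner and Yin (2003).

**Lemma 2.5.** *Let $k\ge2$ and $\widehat g_k>0$. Then*
$$m_k=\rho_km_{k-1}+L\widetilde g_k,\qquad m_k(a_{k+1}-\alpha_k)=-h_k\alpha_k-\frac{\Delta_k}{\alpha_k}.\tag{2.3}$$
*If $\alpha_{k+1}<1/L$, then*
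$$E_{k+1}-E_k\ge\tfrac12m_k\delta_k^2-\left(h_k-\tfrac12(m_k-m_{k-1})\right)\alpha_k^2,\tag{2.4}$$
*with equality if $\alpha_{k+1}=a_{k+1}$.*

*Proof.* The first identity is (1.4). Taylor's formula for $f_k(x_{k+1})$ gives
$$\widetilde g_k-\widetilde\sigma_k=(L\widetilde g_k-h_k)\alpha_k-\Delta_k/\alpha_k.$$
Since $\widehat g_{k-1}-\widehat\sigma_{k-1}=L\alpha_k\widehat g_{k-1}$, we also have $m_ka_{k+1}=\rho_km_{k-1}\alpha_k+\widetilde g_k-\widetilde\sigma_k$. This proves (2.3). By the definition of $E_k$,
$$E_{k+1}-E_k=\tfrac12m_k\delta_k^2+m_k\alpha_k\delta_k+\tfrac12(m_k-m_{k-1})\alpha_k^2+\Delta_k.$$
If $\alpha_{k+1}<1/L$, then (2.1) gives $\delta_k\ge a_{k+1}-\alpha_k$. Inserting (2.3) yields (2.4). ∎

The lemma suggests the exponents. Near $x^*$, the energy gains about $V(x_k)/(m_k\alpha_k^2)$ per step and loses about $\kappa Lg\alpha_k^2$. The two balance at $\alpha_k^4\approx w_kV(x_k)/(\kappa L^2g^2)$. If $v=0$, then $V(x_k)$ is itself about $s\alpha_k$ on average, which lowers the power from four to three. The main work is to show that every trajectory reaches this balance, although very small step sizes can change erratically and depend strongly on the current sample.

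### 2.4. Fluctuations

We write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$. Note that $x_k$ and $\alpha_{k-1}$ are $\mathcal F_{k-1}$-measurable, while $\alpha_k$ in general is not.

In Sections 2–4, estimates written with $\lesssim$, $\asymp$, $O$ or $o$ hold almost surely for large indices. Their constants, and the positive constants $c$ and $C$, may depend on the realization but not on the indices.

**Lemma 2.6.** *Let $N_k$ be $\mathcal F_{k+1}$-measurable with $\mathbb E_kN_k=0$. Suppose $|N_k|\le b_k$, where the $b_k$ are $\mathcal F_{k-1}$-measurable and bounded by a deterministic constant. Then almost surely, for all large $j$ and all integer intervals $I=[j,l)$ with $l\le2j$,*
$$\Big|\sum_{k\in I}N_k\Big|\lesssim\Big(\Big(j^{-1}+\sum_{k\in I}b_k^2\Big)\log j\Big)^{1/2}.$$

*Proof.* Along the even indices, and along the odd ones, the $N_k$ are martingale differences. We treat each class separately. By Hoeffding's lemma, $\exp\sum(\pm\lambda N_k-\lambda^2b_k^2/2)$ is a supermartingale. The maximal inequality shows that, outside an event of probability $2j^{-3}$,
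$$\Big|\sum N_k\Big|\le\frac\lambda2\sum b_k^2+\frac{3\log j}\lambda\qquad\text{for all }l.$$
By Borel–Cantelli, this eventually holds for all powers of two $\lambda\in[j^{-1},j]$. Choose one within a factor two of $\big(\log j/(j^{-1}+\sum b_k^2)\big)^{1/2}$. ∎

A *window* is an interval $I=[j,l)$ with $|I|=O(1/w_j)$. Statements on windows refer to $j\to\infty$ along an arbitrary, possibly random, sequence of windows. We abbreviate $w=w_j$ and note that $w_k\sim w$ on $I$. For uniformly bounded, $\mathcal F_{k+1}$-measurable $Z_k$, Lemma 2.6 gives
$$\sum_I(Z_k-\mathbb E_kZ_k)=o(1/w).\tag{2.5}$$

Next, let $D_k=f_{k+1}(x_k)-f_k(x_k)$, with positive and negative parts $D_k^\pm$. Given $\mathcal F_{k-1}$, its distribution is symmetric. We have
$$|\Delta_k-D_k|\lesssim\alpha_k,\qquad\mathbb E_k(D_k^\pm)^2=V(x_k).\tag{2.6}$$
The same symmetry shows that a small step size often increases, even where $V$ vanishes.

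**Lemma 2.7.** *For every $\gamma>0$ there are a deterministic $c>0$ and events $B_k\in\mathcal F_{k+1}$ with two properties. If $G(x_k)\ge\gamma$, then $\mathbb P(B_k\mid\mathcal F_{k-1})\ge c$. On $B_k\cap\{\alpha_k\le c\}$ we have $m_k(a_{k+1}-\alpha_k)\ge c$.*

*Proof.* Let $U=\langle\nabla f_k(x_k),\nabla f_{k+1}(x_k)\rangle$. It is bounded by a constant $K$, and $\mathbb E_kU\ge0$. If $G(x_k)\ge\gamma$, then
$$\mathbb E_kU^2=\|\mathbb E_k\nabla_k\nabla_k^T\|_F^2\ge\gamma^2/d.$$
Thus $\mathbb E_kU^+\ge\frac12\mathbb E_k|U|\ge\gamma^2/(2dK)=:2c_0$, and the event $\{U\ge c_0\}$ has conditional probability at least $c_0/K$.

Exchanging $\xi_k$ and $\xi_{k+1}$ preserves $U$ and reverses the sign of $D_k$. Hence $B_k=\{U\ge c_0,\ D_k\le0\}$ has conditional probability at least $c_0/(2K)$. Smoothness gives $\Delta_k\le D_k-\alpha_kU+\frac L2\alpha_k^2\widetilde g_k$. On $B_k$, (2.3) therefore yields $m_k(a_{k+1}-\alpha_k)\ge c_0-\frac32L\widetilde g_k\alpha_k$. ∎

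## 3. Convergence in the Non-Interpolating Setting

Let $g>0$. Then $G$ is continuous and positive everywhere, so $G(x_k)\ge\gamma$ for a deterministic $\gamma>0$.

The weights in $\widehat g_k$ sum to one and are at most $w_k$, so their squares sum to at most $w_k$. By Azuma's inequality and Borel–Cantelli, the difference between $\widehat g_k$ and the $p$-EMA of the numbers $G(x_i)$ tends to zero. With (2.3), this gives
$$m_k\asymp1/w_k,\qquad|m_k-m_{k-1}|\lesssim1.\tag{3.1}$$

### 3.1. Local Equilibrium

Consider a window $I=[j,l)$ and put
$$A=\max_{j-1\le k\le l}\alpha_k,\qquad X=\sum_I\alpha_{k-1}\|x_k\|^2.$$
For $\psi\in C^2$ with $\nabla\psi(0)=0$, let $R_k=\psi(x_{k+1})-\psi(x_k)+\alpha_k\langle\nabla\psi(x_k),\nabla_k\rangle$ be the Taylor remainder. We decompose
$$\alpha_k\nabla_k=\alpha_{k-1}\nabla F(x_k)+\delta_{k-1}\nabla_k+\alpha_{k-1}(\nabla_k-\nabla F(x_k)).$$
Applying Lemma 2.6 to the contribution of the last term, we obtain
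$$\begin{aligned}\sum_I\alpha_{k-1}\langle\nabla\psi(x_k),\nabla F(x_k)\rangle={}&\psi(x_j)-\psi(x_l)+\sum_IR_k+O\Big(\max_I\|\nabla\psi(x_k)\|\sum_I|\delta_{k-1}|\Big)\\&+O_\psi\Big(\sqrt{(j^{-1}+AX)\log j}\Big).\end{aligned}\tag{3.2}$$
Only countably many $\psi$ will be used. The next lemma takes over the role that the invariant measure plays in the open loop.

**Lemma 3.1.** *Consider windows and numbers $S\ge1$ with $A\log j\to0$ and $\sum_I(\alpha_{k-1}^2+|\delta_{k-1}|)\lesssim S$. Then $X\lesssim S$. If $v=0$, then for either sign*
$$\sum_I\alpha_{k-1}(D_k^\pm)^2\ge s\sum_I\alpha_{k-1}^2-o(S).\tag{3.3}$$
*If in addition $x_k\to0$, the two sides of (3.3) differ by $o(S)$.*

*Proof.* For $\psi=\frac12\|x\|^2$, (3.2) gives $\mu X\le CS+o(1+X)$. Hence $X\lesssim S$, and the square root in (3.2) is $o(S)$.

Now let $v=0$, so that $f_\xi(0)=0$ almost surely. Then $|D_k|\lesssim\|x_k\|$. By (2.6) and Lemma 2.6, the left-hand side of (3.3) equals $\sum_I\alpha_{k-1}V(x_k)+o(S)$. Put $Q(x)=x^T\Sigma x$. As $x\to0$,
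$$\langle\nabla Q(x),\nabla F(x)\rangle=x^T\Gamma x+o(\|x\|^2)=V(x)+o(\|x\|^2).\tag{3.4}$$

Choose a smooth, non-increasing $\chi$ which equals one on $[0,1]$ and zero on $[2,\infty)$. For rational $\eta\in(0,1)$ let $\psi(x)=\chi(\|x\|/\eta)Q(x)$. Then $|\psi|+\|\nabla\psi\|\lesssim\eta$, uniformly in $\eta$. Since $Q\ge0$, $\chi'\le0$ and $\langle x,\nabla F(x)\rangle\ge0$, (3.4) implies
$$\langle\nabla\psi(x),\nabla F(x)\rangle\le V(x)+\omega(\eta)\|x\|^2\qquad\text{for all }x,$$
where $\omega(\eta)\to0$ as $\eta\to0$.

If $\|x_k\|\le\eta/2$ and $j$ is large, then $R_k=\alpha_k^2Q(\nabla_k)$. Otherwise $R_k=O_\eta(\alpha_k^2)$. In both cases,
$$R_k=\alpha_{k-1}^2Q(\nabla f_k(0))+O_\eta\big(\alpha_{k-1}^2\|x_k\|+A|\delta_{k-1}|\big).$$
By Cauchy–Schwarz, the errors sum to $O_\eta(\sqrt{SAX}+AS)=o(S)$. Since $\mathbb EQ(\nabla f_\xi(0))=s$, Lemma 2.6 gives $\sum_IR_k=s\sum_I\alpha_{k-1}^2+o(S)$. Thus (3.2) yields
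$$\sum_I\alpha_{k-1}V(x_k)\ge s\sum_I\alpha_{k-1}^2-C(\eta+\omega(\eta))S-o(S),$$
with $C$ independent of $\eta$. Letting $\eta\to0$ proves (3.3).

If $x_k\to0$, take $\psi=Q$. The boundary terms and both error terms in (3.2) are then $o(S)$, and (3.4) gives the two-sided statement. ∎

### 3.2. A Lower Bound on the Step Sizes

We first show that a step size well above $\sqrt{w_k}$ cannot collapse quickly.

**Lemma 3.2.** *There is $\tau\in(0,1)$ such that $\alpha_l^2\ge\frac12\alpha_j^2-Cw_j$ for all large $j$ and all $j\le l\le j+\tau/w_j$.*

*Proof.* Let $i$ be the last index at which $\alpha$ attains its maximum over $[j,l]$. Then $\alpha_{k+1}<1/L$ for $i\le k<l$. Summing (2.4) and using (3.1) gives
$$m_{l-1}\alpha_l^2\ge\big(m_{l-1}-C(l-i)\big)\alpha_i^2-C.$$
Divide by $m_{l-1}\asymp1/w_j$ and choose $\tau$ small. ∎

**Proposition 3.3.** *Almost surely, $\alpha_k\gtrsim w_k^{1/r}$.*

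*Proof.* Let $T\ge1$ be a constant, which is fixed in Step 1. Define blocks by $n_1=1$ and $n_{i+1}=n_i+\lceil T/w_{n_i}\rceil$, and put
$$S_i=\sum_{n_i\le k<n_{i+1}}\alpha_k^2,\qquad A_i=\max_{n_i\le k\le n_{i+1}}\alpha_k.$$
We will show that, for large $i$,
$$S_{i+1}<2S_i\quad\Longrightarrow\quad A_i\gtrsim w_{n_i}^{1/r}.\tag{3.5}$$

Let us first see why this suffices. We have $w_k=o(w_k^{2/r})$. Hence, if $A_i\gtrsim w_{n_i}^{1/r}$, a bounded number of applications of Lemma 3.2 gives $\alpha_k\gtrsim w_k^{1/r}$ on all of block $i+1$. So (3.5) implies
$$S_{i+1}\ge\min\{2S_i,\ c\,w_{n_i}^{2/r-1}\}.$$
Since $S_i>0$ and $w_{n_{i+1}}/w_{n_i}\to1$, it follows that $S_i\gtrsim w_{n_i}^{2/r-1}$ for all large $i$. Then $A_i\gtrsim w_{n_i}^{1/r}$ for all large $i$, and the same use of Lemma 3.2 proves the proposition.

To prove (3.5), write $w=w_{n_i}$, $S=S_i$ and $A=A_i$, and suppose $S_{i+1}<2S$. We may assume $A\le w^{1/r}$. Then $\alpha_{k+1}<1/L$, and hence $\alpha_{k+1}\ge a_{k+1}$, throughout the block.

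*Step 1: The step sizes vary slowly in the mean.* Lemma 3.2 gives $\alpha_{n_{i+1}}^2/w\lesssim S_{i+1}+1$. Summing (2.4) over the block, we get
$$w^{-1}\sum\delta_k^2\lesssim S+1.$$
By Lemma 2.7 and (2.5), $\delta_k\gtrsim w$ holds for a fixed fraction of the indices in the block. Therefore $T\lesssim S+1$. Once $i$ is large, none of these constants depends on $T$. We fix $T$ so large that $S\ge1$ follows, and allow later constants to depend on $T$. With Cauchy–Schwarz,
$$\sum\delta_k^2\lesssim wS,\qquad\sum|\delta_k|\lesssim\sqrt S\le S.\tag{3.6}$$
In particular, Lemma 3.1 applies to $I=[n_i+1,n_{i+1})$.

*Step 2: The losses fluctuate.* We claim that
$$W:=\sum_I\alpha_{k-1}(D_k^-)^2\gtrsim A^{3-r}S.$$
Note that $\sum_I\alpha_{k-1}^2\ge S-A^2\ge S/2$. If $v=0$, the claim follows from (3.3). If $v>0$, continuity gives $V(x)\ge v/2-C\|x\|^2$. Then (2.6) and Lemma 2.6 yield
$$W\ge\frac{vS}{4A}-CX-C\sqrt{S\log n_i}\gtrsim\frac SA.$$

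*Step 3: Comparison.* By (2.3), $-\Delta_k\le\alpha_k(m_k\delta_k+h_k\alpha_k)$. With (2.6), this gives $D_k^-\lesssim A(|\delta_k|/w+1)$. By (3.6) we get $W\lesssim A^3S/w$. Together with Step 2, this shows $A^r\gtrsim w$, which is (3.5). ∎

### 3.3. Convergence of the Iterates

**Proposition 3.4.** *Almost surely, $\alpha_k\lesssim w_k^{1/6}$ and $\alpha_k=a_k$ for all large $k$. Moreover, $x_k\to0$ and $\widehat g_k\to g$.*

*Proof.* Proposition 3.3 gives $\alpha_k\gtrsim w_k^{1/3}$. By (2.3),
$$|a_{k+1}-\alpha_k|\lesssim w_k/\alpha_k\lesssim w_k^{1/3}\alpha_k.\tag{3.7}$$
Thus eventually $a_{k+1}>\varepsilon_k$, and $\alpha_{k+1}=\min\{a_{k+1},1/L\}$.

Put $u_k=2E_k/m_{k-1}=\alpha_k^2+O(w_k)$, so that $u_k\sim\alpha_k^2$. We compute $a_{k+1}^2$ from (2.3) and use $|m_k^{-1}-m_{k-1}^{-1}|\lesssim w_k^2$. This gives
$$u_{k+1}\le\left(1-\frac{2h_k}{m_k}\right)u_k+\frac{\Delta_k^2}{m_k^2\alpha_k^2}+O(w_k^2),\tag{3.8}$$
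with equality if $a_{k+1}\le1/L$. Since $m_k-2h_k\le\rho_km_{k-1}$, it follows that
$$m_ku_{k+1}\le\rho_km_{k-1}u_k+Cw_k^{1/3}.$$
As $1-\rho_k\sim w_k$, induction yields $m_{k-1}u_k\lesssim w_k^{-2/3}$. This means $\alpha_k\lesssim w_k^{1/6}$. In particular, the cap at $1/L$ is eventually inactive.

Fix $\eta>0$, and let $I=[j,l)$ be a window on which $\|x_k\|\ge\eta$. Put $\Theta=\sum_I\alpha_{k-1}$ and apply (3.2) to $\psi=\frac12\|x\|^2$. By (3.7) and $\alpha_k\lesssim w_k^{1/6}$, the remainders and error terms are $o(1+\Theta)$. Hence
$$\|x_l\|^2\le\|x_j\|^2-\mu\eta^2\Theta+o(1).$$
This forces $\Theta\lesssim1$, and so $|I|\lesssim w^{-1/3}$. Every late excursion from the ball of radius $\eta$ is therefore shorter than $1/w$. It starts at distance $\eta+o(1)$ from the origin, and by the last display it stays within that distance. Thus $x_k\to0$. Then $G(x_k)\to g$, which gives $\widehat g_k\to g$. ∎

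### 3.4. The Exact Rate

Let $y_k=\log\big(\alpha_k/(t_*w_k^{1/r})\big)$. By Proposition 3.3, this sequence is bounded from below. By (3.7), its increments tend to zero.

**Lemma 3.5.** *Let $1<\lambda\le2$, and consider windows $I=[j,l)$ on which $\lambda^{-1}\le\alpha_k/\alpha_j\le\lambda$. Then, for some $\vartheta\in[\lambda^{-7},\lambda^7]$ depending on $I$,*
$$y_l-y_j=\kappa\,w|I|\,\big(\vartheta e^{-ry_j}-1\big)+o(1).$$

*Proof.* For large $k$, (3.8) is an equality. After division by $u_k$, its right-hand side is $1+O(w^{2/3})$. Linearizing the logarithm therefore costs $O(w^{4/3})$ per step. Summing over $I$ and using $m_k\sim Lg/w$, we obtain
$$2(y_l-y_j)=-\frac{2w}{Lg}\sum_Ih_k+(1+o(1))\frac{w^2}{L^2g^2}\sum_I\frac{\Delta_k^2}{\alpha_k^4}+o(1).\tag{3.9}$$

For the first sum, let
$$h(\xi)=L\|\nabla f_\xi(0)\|^2-\tfrac12\langle\nabla f_\xi(0),\nabla^2f_\xi(0)\nabla f_\xi(0)\rangle,$$
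which has mean $\kappa Lg$. For each rational $\eta>0$ and large $k$,
$$|h_k-h(\xi_k)|\lesssim\eta+\sup_{\|x\|\le\eta}\|\nabla^2f_k(x)-\nabla^2f_k(0)\|.$$
The right-hand sides are bounded and iid. Their mean tends to zero with $\eta$ by dominated convergence. Hence (2.5) gives $\sum_Ih_k=\kappa Lg|I|+o(1/w)$.

For the second sum, suppose first that $v>0$. Then (2.5) and (2.6) give $\sum_I\Delta_k^2=2v|I|+o(1/w)$.

If $v=0$, put $S=\alpha_j^2/w$, which tends to infinity. By (3.7) and Proposition 3.3, $\sum_I|\delta_{k-1}|\lesssim1/\alpha_j\lesssim S$. So the two-sided form of Lemma 3.1 applies. We also have $\alpha_{k-1}\sim\alpha_k$ and $|\Delta_k^2-D_k^2|\lesssim\alpha_k(\|x_k\|+\alpha_k)=o(\alpha_j)$. Therefore
$$\sum_I\alpha_k\Delta_k^2=2s\sum_I\alpha_k^2+o(\alpha_j^2/w).$$

In either case, replacing at most seven factors $\alpha_k$ by $\alpha_j$ gives
$$\sum_I\frac{\Delta_k^2}{\alpha_k^4}=\alpha_j^{-r}\big(2\vartheta s|I|+o(1/w)\big).$$
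Insert this in (3.9). The claim follows because $ws/(L^2g^2\alpha_j^r)=\kappa e^{-ry_j}$, and this quantity is bounded. ∎

*Proof of Theorem 2.2, part 2.* It remains to show $y_k\to0$. Fix $\epsilon\in(0,1)$ and let $\lambda=e^{\epsilon/7}$. Suppose $j$ is large and $|y_j|\ge\epsilon$. Let $l>j$ be the first index with $|\log(\alpha_l/\alpha_j)|>\epsilon/7$ or $l-j\ge1/w_j$. Then $|y_k-y_j|\le\epsilon/7+o(1)$ on $[j,l]$.

Since $r\ge3$, the factor $\vartheta e^{-ry_j}-1$ has the sign opposite to $y_j$, and modulus at least $1-e^{-2\epsilon}$. Whichever condition defines $l$, Lemma 3.5 thus gives
$$|y_l|\le|y_j|-\min\{\epsilon/7,\ \kappa(1-e^{-2\epsilon})\}+o(1).$$
Repeating this, we see that the sequence returns to $(-\epsilon,\epsilon)$ and that its modulus stays below $|y_j|+\epsilon/2$ on the way. Each later exit from this interval happens at modulus $\epsilon+o(1)$. Hence $\limsup|y_k|\le2\epsilon$. ∎

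For part 3 we use a special case of a classical result.

**Theorem 3.6** (Fabian 1968, Theorem 2.2). *Let $0<b<1$ and*
$$U_{k+1}=(\mathrm{Id}-k^{-b}H_k)U_k+k^{-b}\phi_kN_k+k^{-3b/2}T_k.$$
*Suppose that $H_k$ and $\phi_k$ are $\mathcal F_{k-1}$-measurable, and that the $N_k$ are uniformly bounded martingale differences. Suppose that almost surely $H_k\to H_\infty$, $\phi_k\to\phi$, $T_k\to0$ and $\mathbb E_kN_kN_k^T\to\Gamma$, with deterministic limits and $H_\infty$ symmetric positive definite. Then $k^{b/2}U_k$ converges in distribution to $\mathcal N(0,\Sigma_\infty)$, where $H_\infty\Sigma_\infty+\Sigma_\infty H_\infty=\phi^2\Gamma$.*

*Proof of Theorem 2.2, part 3.* Take $b=p/r$, $U_k=x_k$, $\phi_k=k^b\alpha_{k-1}$, and
$$H_k=\phi_k\int_0^1\nabla^2F(tx_k)\,dt,\qquad N_k=\nabla F(x_k)-\nabla_k,\qquad T_k=-k^{3b/2}\delta_{k-1}\nabla_k.$$
By part 2 and $x_k\to0$, we have $\phi_k\to t_*$, $H_k\to t_*H$ and $\mathbb E_kN_kN_k^T\to\Gamma$. By (3.7), $|\delta_{k-1}|\lesssim k^{-(r-1)b}\le k^{-2b}$, so $T_k\to0$. The limiting covariance is $t_*\Sigma$. The statement on $F(x_k)$ follows from Taylor's formula and $\operatorname{tr}(H\Sigma)=g/2$. ∎

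## 4. Convergence in the Interpolating Setting

We now prove part 1 of Theorem 2.2. Let $g=0$ and $e_k=\|x_k\|^2$. By (2.2),
$$e_{k+1}\le(1-\mu\alpha_k)e_k,\qquad\mu^2e_k\le\widetilde g_k\le L^2e_k.\tag{4.1}$$
We may assume $e_k>0$ for all $k$. From (2.3) and $h_k\le L\widetilde g_k$ we get
$$m_ka_{k+1}\ge\rho_km_{k-1}\alpha_k-\Delta_k/\alpha_k.\tag{4.2}$$
In this section, all windows have length $\lceil1/w_j\rceil$.

First we show $e_k\to0$. Otherwise $\sum\alpha_k<\infty$, and $G(x_k)\ge\gamma$ for some rational $\gamma>0$. Since $m_k\lesssim1/w_k$, Lemma 2.7 and (2.5) give $\alpha_{k+1}\gtrsim w_k$ on a fixed fraction of each late window. This contradicts $\sum\alpha_k<\infty$.

### 4.1. The case $v>0$

Here $\Delta_k=f_{k+1}(0)-f_k(0)+o(1)$. By (2.5), there is $c>0$ such that $\Delta_k\le-c$ on a fixed fraction of each late window. At these indices, (4.2) gives
$$\alpha_{k+1}\ge\min\{1/L,\ cL/m_k\}.$$
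Since $\widehat g_k\to0$, we have $m_k=o(1/w_k)$. The sum of the step sizes over a window therefore tends to infinity, and (4.1) gives $e_k=o(w_k)$.

Now $m_k=\rho_km_{k-1}+o(w_k)$, which implies $m_k\to0$. Hence $\alpha_{k+1}=1/L$ on a fixed fraction of each late window, and (4.1) gives linear convergence.

### 4.2. The case $v=0$

Here $f_k(0)=0$, so $Y_k\asymp e_k$. The ratio $\theta_k=e_k/\widehat g_{k-1}$ is bounded, because $e_k$ is non-increasing. It satisfies
$$\theta_{k+1}\le\frac{1-\mu\alpha_k}{1-w_k}\,\theta_k.\tag{4.3}$$
Let $M_k=\beta_km_k$. By (2.3), $M_k-M_{k-1}=L\beta_k\widetilde g_k$, and so $M_k/M_{k-1}=1+O(w_k\theta_k)$. We use a rescaled energy,
$$J_k=M_{k-1}^2\alpha_k^2+2\beta_kM_{k-1}Y_k=M_{k-1}^2\big(\alpha_k^2+O(w_k\theta_k)\big).\tag{4.4}$$

If $\alpha_{k+1}<1/L$, then (4.2) gives $M_k\alpha_{k+1}\ge M_{k-1}\alpha_k-\beta_k\Delta_k/\alpha_k$. By convexity of the square,
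$$M_k^2\alpha_{k+1}^2\ge M_{k-1}^2\alpha_k^2-2\beta_kM_{k-1}\Delta_k.$$
Consequently,
$$J_{k+1}-J_k\ge2(1-\rho_{k+1})M_k\beta_{k+1}Y_{k+1}\gtrsim w_{k+1}(M_{k+1}^2-M_k^2).$$
If instead $\alpha_{k+1}=1/L$, then $J_{k+1}\ge M_k^2/L^2$. By induction, these two estimates give $\inf J_k>0$ and $J_k\gtrsim w_kM_k^2$. With (4.4), there are $c_1,C_1>0$ such that
$$\alpha_k^2\ge(c_1-C_1\theta_k)\,w_k\qquad\text{for large }k.\tag{4.5}$$

Suppose that $\liminf\theta_k<c_1/(2C_1)$. At a late index with $\theta_k\le c_1/(2C_1)$, (4.3) and (4.5) give $\theta_{k+1}\le(1-c\sqrt{w_k})\theta_k$. By induction this holds at all later indices. Thus $\sum w_k\theta_k<\infty$, and $M_k$ is bounded. Now (4.4) and $\inf J_k>0$ show $\liminf\alpha_k>0$, which gives linear convergence.

It remains to exclude $\theta_k\asymp1$. In that case $m_k\asymp e_k/w_k$, and (4.3) shows that $\sum_I\alpha_k\lesssim1$ on windows. By (2.1) and (2.3), $\alpha_{k+1}\ge\alpha_k-Cw_k/\alpha_k$. A late step size $\alpha_j\ge\eta$ would thus be followed by order $\eta^2/w_j$ step sizes of at least $\eta/2$. This is incompatible with the bound on windows, so $\alpha_k\to0$.

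We have $h_k+|m_k-m_{k-1}|\lesssim e_k$. By (2.4) and (4.1),
$$E_{k+1}-E_k\ge-C\alpha_k^2e_k\ge-o(1)\,(e_k-e_{k+1}).$$
For a large fixed $j$, it follows that $\inf_{l\ge j}E_l\ge Y_j-o(e_j)>0$. But every window contains an index $l$ with $\alpha_l\lesssim w_l$, and at such indices $E_l\lesssim e_l\to0$. This contradiction completes the proof of Theorem 2.2. ∎

## 5. Implications on the Choice of the Variance Estimator

By Theorem 2.2, no $p\in(0,1)$ brings the closed loop near the rate $1/k$. We now show that formula (1.2) attains this rate with another estimator. We use the empirical variance of the gradients, as in the method vSGD-g of Schaul, Zhang and LeCun (2013), but with deterministic weights and a lower bound on the step size.

In this section, $w_k=\min\{1,8/k\}$. Let $\widehat g_k$ and $z_k$ be the averages (1.4) of $\widetilde g_k$ and of $\nabla_k$ with these weights. Put $\widehat\sigma_k=\widehat g_k-\|z_k\|^2\ge0$ and, with $0/0=1$,
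$$\zeta_k=\frac{\widehat g_k-\widehat\sigma_k}{\widehat g_k},\qquad\nu_k=\frac{\max_{i\le k}\widetilde g_i}{\sum_{i\le k}\widetilde g_i},\qquad\alpha_{k+1}=\frac1L\max\{\zeta_k,\nu_k\}.\tag{5.1}$$
The rule uses neither $\mu$, nor the noise level, nor a time horizon. The term $\nu_k$ is needed only in the interpolating setting. For adaptivity results on other rules, see Vaswani, Dubois-Taine and Babanezhad (2022) and Jiang and Stich (2023).

**Theorem 5.1.** *Consider SGD with the step sizes (5.1). If $g=0$, the iterates converge linearly. If $g>0$, then $\mathbb E[F(x_k)-F(x^*)]=O(1/k)$.*

*Proof.* Let $g=0$ and $x_1\ne0$. By (4.1), $\sum\alpha_k\widetilde g_k<\infty$. Since $L\alpha_k\ge\widetilde g_1/\sum_{i<k}\widetilde g_i$, the product
$$\prod_{k\ge2}\Big(1+\widetilde g_k\Big/\sum_{i<k}\widetilde g_i\Big)=\sum_{k\ge1}\widetilde g_k\Big/\widetilde g_1$$
is finite. Hence $\inf\alpha_k>0$, and convergence is linear.

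Let $g>0$. All constants below are deterministic. Put $\Phi_k=\zeta_k\|z_k\|^2$, and note that $\Phi_k\gtrsim\|z_k\|^4$. We use the Lyapunov function
$$\mathcal V_k=LF(x_k)+\frac{\Phi_{k-1}}{2w_{k-1}}-\frac L4\langle z_{k-1},x_k\rangle.$$
Its first two terms correspond to the energy of Section 2.3. Cross terms like the third are standard for momentum methods; see Gadat, Panloup and Saadane (2018). Two applications of Young's inequality give
$$\mathcal V_k\ge\tfrac L2F(x_k)-Cw_k.\tag{5.2}$$

Let $\gamma$ be as in Section 3. The averaging weights are again at most $w_k$. By Azuma's inequality, the $\mathcal F_{k-1}$-measurable event
$$\Big\{\widehat g_{k-1}\ge\gamma/2,\quad\sum_{i<k}\widetilde g_i\ge\gamma(k-1)/2\Big\}$$
fails with probability $O(e^{-ck})$. We work on this event, for large $k$. Write $x,w$ for $x_k,w_k$, and $z,\zeta,\Phi$ for $z_{k-1},\zeta_{k-1},\Phi_{k-1}$. Then $\zeta\lesssim\|z\|^2$ and $\nu_{k-1}\lesssim w$. In particular, $0\le L\alpha_k-\zeta\lesssim w$ and $L^2\alpha_k^2\le\zeta^2+O(w^2)$.

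We estimate the three parts of $\mathcal V_{k+1}-\mathcal V_k$. Smoothness gives
$$L\,\mathbb E_k[F(x_{k+1})-F(x)]\le-\zeta\|\nabla F(x)\|^2+\tfrac12\zeta^2G(x)+O(w^2).$$
Along the update, the Hessian of $(z,\widehat g)\mapsto\|z\|^4/\widehat g$ is $O(\|z\|^2+w^2)$. Taylor's formula and $w_k^{-1}-w_{k-1}^{-1}=\frac18$ give
$$\mathbb E_k\frac{\Phi_k}{2w_k}-\frac\Phi{2w_{k-1}}=2\zeta\langle z,\nabla F(x)\rangle-\tfrac{23}{16}\Phi-\tfrac12\zeta^2G(x)+O(w\|z\|^2+w^2).$$
With $\mathcal R=w\|z\|\|x\|+w\|z\|^2+w^2$, the cross term satisfies
$$-\tfrac L4\,\mathbb E_k[\langle z_k,x_{k+1}\rangle-\langle z,x\rangle]=-\tfrac L4w\langle\nabla F(x),x\rangle+\tfrac14\zeta\langle z,\nabla F(x)\rangle+O(\mathcal R).$$

When we add these, the terms with $G(x)$ cancel. We also have
$$-\|\nabla F(x)\|^2+\tfrac94\langle z,\nabla F(x)\rangle\le\tfrac{81}{64}\|z\|^2,\qquad\langle\nabla F(x),x\rangle\ge F(x)+\tfrac\mu2\|x\|^2.$$
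Therefore
$$\begin{aligned}\mathbb E_k\mathcal V_{k+1}-\mathcal V_k&\le-\tfrac{11}{64}\Phi-\tfrac L4wF(x)-\tfrac{L\mu}8w\|x\|^2+O(\mathcal R)\\&\le-\tfrac w4\mathcal V_k-\tfrac3{64}\Phi-\tfrac{L\mu}8w\|x\|^2+O(\mathcal R).\end{aligned}$$
By Young's inequality and $\Phi\gtrsim\|z\|^4$, the last three terms together are at most $Cw^2$.

On the exceptional event we use $|\mathcal V_k|+|\mathcal V_{k+1}|\lesssim k$. Altogether,
$$\mathbb E\mathcal V_{k+1}\le(1-2/k)\,\mathbb E\mathcal V_k+C/k^2.$$
Induction gives $\mathbb E\mathcal V_k\le C'/k$, and (5.2) concludes the proof. ∎

The order $1/k$ cannot be improved in general, since the problem class contains the estimation of a mean.

## 6. Conclusion

Under the assumptions of Section 2.1, SGD with step sizes estimated by $p$-EMA converges, as Köhne and Schiela anticipated. It also distinguishes the interpolating from the non-interpolating setting without being told which applies. In the latter, its rate is set by the fluctuation of the loss values and equals $k^{-p/4}$ or $k^{-p/3}$. Estimating the variance from averaged gradients, as in (5.1), restores the rate $1/k$ at the cost of one stored vector.

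Our results are asymptotic, and we have not quantified the linear rates. Theorem 2.2 does not cover heavy-tailed noise, sampled functions that are merely convex, an estimated constant $L$, or variants which delay the use of the suggestions.
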